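\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\SB}{\mathbb{S}}

\title{Sharp Hypercontractivity and R\'enyi Convergence\\ of Iterative Proportional Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Take a reference process $\Q$ and two distributions prescribed at its endpoints, and let $\SB$ be the associated Schr\"odinger bridge. Bernton, Heng, Doucet and Jacob showed that iterative proportional fitting brings the Kullback--Leibler error of the marginals below $\varepsilon$ within $\KL(\SB|\Q)/\varepsilon$ steps. We extend this to R\'enyi divergences $D_\beta$ of every finite order, with no structural assumption on the state space or the kernel. The reason is that the iteration improves integrability. If $\mathrm d\SB/\mathrm d\Q$ has a moment of some order $\sigma>0$ under $\SB$, then after $n$ iterations the importance weight has a moment of order $\lambda_n(\sigma)$ under the target, and this moment is no larger than the first. The exponent $\lambda_n(\sigma)$ is given by a rational recursion, grows like $(n\sigma)^{1/3}$, and is exactly optimal for every $n$ and $\sigma$. Consequently, for any $\alpha>1$ and after an explicit burn-in, the marginal error of order $\beta$ is at most $\beta(8\beta-7)D_\alpha(\SB|\Q)/(n+1)$. The factor $\beta^2/n$ is optimal up to a universal constant.
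\end{abstract}
{\bf Keywords:} Hypercontractivity; importance sampling; iterative proportional fitting; R\'enyi divergence; Schr\"odinger bridge; Sinkhorn's algorithm.

\section{Introduction}

\subsection{Outline and literature review}
Let $\Q$ be the law of a process started from $\pi_0$, and let $\pi_T$ be a target distribution. Iterative proportional fitting (IPF), or Sinkhorn's algorithm, reweights $\Q$ so as to impose the terminal law $\pi_T$ and the initial law $\pi_0$ in turn. Bernton et al.\ (2019) use it to build importance sampling proposals for $\pi_T$. Their Proposition 2.1, which follows an argument of Altschuler et al.\ (2017), states that the iterates $\SB^{(i)}$, with endpoint marginals $s_0^{(i)}$ and $s_T^{(i)}$, satisfy
\begin{equation}\label{eq:source}
\KL(\pi_0|s_0^{(i)})+\KL(\pi_T|s_T^{(i)})<\varepsilon\quad\text{for some } i\le \KL(\SB|\Q)/\varepsilon .
\end{equation}
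Here $\SB$ is the Schr\"odinger bridge. The problem enters this bound through a single divergence, and nothing else is required of it. See also Chakrabarty and Khanna (2021) for matrices.

Later work has improved \eqref{eq:source} in several ways. L\'eger (2021) proved monotonicity and an $O(1/n)$ bound for the last iterate in the same generality; see also De Bortoli et al.\ (2021). Ghosal and Nutz (2025) obtained the rate $O(1/n^2)$ for the marginal entropies when the potentials have uniformly bounded exponential moments. Wang (2026) proved the sharp $\ell_1$ rate for matrices. Convergence of the couplings, studied by R\"uschendorf (1995), is now known for integrable costs (Brannan and Gerolin, 2027).

Bounds in relative entropy or total variation do not control the variance of the importance weights, which may be infinite while the entropy is arbitrarily small. That variance is determined by the R\'enyi divergence of order two (Agapiou et al., 2017). For bounded costs, exponential convergence in such divergences follows from Hilbert's projective metric (Franklin and Lorenz, 1989), or from Theorem 2.2 of Akyildiz et al.\ (2025). Exponential rates for unbounded costs are known, in various metrics, under Lyapunov conditions (Akyildiz et al., 2025) or convexity conditions (Conforti et al., 2023; Chiarini et al., 2024). These rates are asymptotically faster than ours when they apply, but their constants depend on the structure of the model. We know of no earlier R\'enyi bound that, like \eqref{eq:source}, depends only on a divergence between $\SB$ and $\Q$.

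We prove such a bound and show that it is sharp. Specifically:
\begin{itemize}
\item We determine exactly, for each $n$ and $\alpha>1$, the orders of the marginal error at iteration $n$ that are controlled by $D_\alpha(\SB|\Q)$.
\item We extend \eqref{eq:source} to every finite order $\beta$, with the optimal dependence on $\beta$ and $n$.
\item We extend the $O(1/n^2)$ rate of Ghosal and Nutz to every finite order.
\end{itemize}
Section \ref{sec:bounds} gives the upper bounds and Section \ref{sec:opt} the matching lower bounds. Section \ref{sec:connections} relates them to importance sampling and to classical hypercontractivity, and Section \ref{sec:discussion} lists limitations. All proofs are in the appendices.

\subsection{Notation}
We follow the notation of Bernton et al.\ (2019) where possible. Let $(\mathsf E,\mathcal E)$ be a measurable space, $[k:l]=\{k,\dots,l\}$, and $\mu(\varphi)=\int\varphi\,\mathrm d\mu$. A path measure is a probability measure on $\mathsf E^{T+1}$, and its marginals are written in lower case. For probability measures $\mu\ll\nu$ and $1<\alpha<\infty$, the R\'enyi divergence is
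\[
D_\alpha(\mu|\nu)=\frac1{\alpha-1}\log\mu\big((\mathrm d\mu/\mathrm d\nu)^{\alpha-1}\big).
\]
We put $D_1=\KL$ and $D_\infty(\mu|\nu)=\log\operatorname{ess\,sup}\mathrm d\mu/\mathrm d\nu$. The divergence $D_\alpha$ is nondecreasing in $\alpha$, additive over products, and does not increase when both measures are replaced by marginals (van Erven and Harremo\"es, 2014).

\subsection{Problem formulation and iterative proportional fitting}
Let $\Q$ be a path measure with $q_0=\pi_0$. It need not be Markov. Call a path measure $\HH$ \emph{feasible} if $h_0=\pi_0$, $h_T=\pi_T$ and $\HH\ll\Q$. We assume throughout that a feasible measure exists. If one has finite entropy, the Schr\"odinger bridge $\SB$ is the feasible measure minimizing $\KL(\cdot|\Q)$. Our bounds hold for every feasible $\HH$, so they can be evaluated without knowing $\SB$.

Starting from $\Q^{(0)}=\Q$, one iteration of IPF consists of the two steps
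\begin{equation}\label{eq:ipf}
\PP^{(n+1)}=\rho_n(x_T)\,\Q^{(n)},\quad \rho_n=\frac{\mathrm d\pi_T}{\mathrm dq_T^{(n)}};\qquad
\Q^{(n+1)}=\frac{\PP^{(n+1)}}{\tau_n(x_0)},\quad \tau_n=\frac{\mathrm dp_0^{(n+1)}}{\mathrm d\pi_0}.
\end{equation}
We write $\SB^{(2n)}=\Q^{(n)}$ and $\SB^{(2n+1)}=\PP^{(n+1)}$.

These steps are well defined. Suppose $\HH$ is feasible and $\HH\ll\Q^{(n)}$. Then $\rho_n$ exists and is positive $\pi_T$-almost everywhere, so $\HH\ll\PP^{(n+1)}\ll\Q^{(n)}$. Hence $p_0^{(n+1)}$ is equivalent to $\pi_0$, and $\Q^{(n+1)}$ is equivalent to $\PP^{(n+1)}$. We choose all the densities finite and strictly positive, except that $\rho_0$ may vanish on a $\pi_T$-null set.

Consecutive iterates differ by a function of one endpoint, so their divergence equals that of their marginals at this endpoint. Passing to the other endpoint gives, for every $\beta\ge1$,
\begin{equation}\label{eq:mono}
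\begin{aligned}
D_\beta(\pi_T|q_T^{(n)})&\ge D_\beta(p_0^{(n+1)}|\pi_0)\ge D_\beta(\pi_T|q_T^{(n+1)}),\\
D_\beta(\pi_0|p_0^{(n+1)})&\ge D_\beta(q_T^{(n+1)}|\pi_T)\ge D_\beta(\pi_0|p_0^{(n+2)}).
\end{aligned}
\end{equation}
This is the monotonicity argument of L\'eger (2021); see Ghosal and Nutz (2025, Lemma 4.1).

\subsection{Outline of the method}
The bound \eqref{eq:source} comes from the chain rule for relative entropy, which makes the errors telescope. There is no such additive rule for R\'enyi divergences. We follow instead the corrections accumulated over every window of iterations,
\begin{equation}\label{eq:UV}
U_{k,l}(x_T)=\prod_{j=k}^{l-1}\rho_j(x_T),\qquad V_{k,l}(x_0)=\prod_{j=k}^{l-1}\tau_j(x_0),\qquad 0\le k\le l,
\end{equation}
with empty products equal to one. The inequalities of Jensen and H\"older turn moment bounds for $U_{k,l}$ and $V_{k,l-1}$ into moment bounds for $U_{k+1,l}$ and $V_{k,l}$. The exponents change, but the bound stays the same. Comparison with a feasible measure supplies the windows that start at $k=0$, and the procedure ends at $U_{n,n+1}=\rho_n$. To prove optimality, we build a problem on a tree for which the resulting inequality is tight on the exponential scale.

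\section{R\'enyi bounds for iterative proportional fitting}\label{sec:bounds}

\subsection{The moment inequality}
Fix $\sigma>0$. Define numbers $a_{k,l}$ and $b_{k,l}$ for $0\le k\le l$ by $a_{k,k}=b_{k,k}=0$ and
\begin{align}
a_{k+1,l}&=b_{k,l-1}\,\frac{1+a_{k,l}}{1+b_{k,l-1}},\qquad
b_{k,l}=a_{k,l}\,\frac{1+b_{k,l-1}}{1+a_{k,l}},&&0\le k<l,\label{eq:rec}\\
a_{0,l}&=\sigma^{-1}+b_{0,l-1},&&l\ge1.\label{eq:row}
\end{align}
They are computed in increasing order of $l$, and for each $l$ in increasing order of $k$. They are positive when $k<l$. Set
\[
\lambda_n(\sigma)=1/a_{n,n+1}.
\]
For instance, $\lambda_0(\sigma)=\sigma$ and $\lambda_1(\sigma)=\sigma+\sigma/(\sigma^2+3\sigma+1)$. The following is our main result. It is proved, together with the rest of this section, in Appendix \ref{app:proofs}.

\begin{proposition}\label{prop:main}
For every feasible $\HH$, every $\sigma>0$ and every $n\ge0$,
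\begin{equation}\label{eq:main}
\int\Big(\frac{\mathrm d\pi_T}{\mathrm dq_T^{(n)}}\Big)^{\lambda_n(\sigma)}\mathrm d\pi_T\ \le\ \int\Big(\frac{\mathrm d\HH}{\mathrm d\Q}\Big)^{\sigma}\mathrm d\HH .
\end{equation}
Equivalently, $\lambda_n(\sigma)\,D_{1+\lambda_n(\sigma)}(\pi_T|q_T^{(n)})\le\sigma\,D_{1+\sigma}(\HH|\Q)$.
\end{proposition}

The size of the exponent can be determined uniformly in both variables. For $\beta\ge1$, let
\[
C_\beta=\beta(8\beta-7),
\]
so that $C_1=1$ and $C_2=18$.

\begin{proposition}\label{prop:size}
Let $N=n+1$ and $\Theta=\max\{\sigma,\min(N\sigma,(N\sigma)^{1/3})\}$. Then
\[
\Theta/3\le\lambda_n(\sigma)\le6\,\Theta .
\]
Moreover, if $\beta>1$ and $\sigma=(\beta-1)C_\beta/N$, then $\lambda_n(\sigma)\ge\beta-1$.
\end{proposition}

\subsection{Rates of convergence}
Letting $\sigma$ decrease with $n$ converts the gain in integrability into a rate.

\begin{proposition}\label{prop:rate}
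Let $\HH$ be feasible, let $\alpha,\beta\in[1,\infty)$, and suppose that
\begin{equation}\label{eq:burn}
(\alpha-1)(n+1)\ge\alpha(\beta-1)C_\beta .
\end{equation}
Then, for $i=2n$ and $i=2n+1$,
\begin{equation}\label{eq:rate}
D_\beta(\pi_0|s_0^{(i)})+D_\beta(\pi_T|s_T^{(i)})\le\frac{C_\beta\,D_\alpha(\HH|\Q)}{n+1}.
\end{equation}
\end{proposition}

For $\alpha=\beta=1$, condition \eqref{eq:burn} always holds and \eqref{eq:rate} is the known last-iterate form of \eqref{eq:source}. It gives \eqref{eq:source} up to a factor two in the index $i$. For $\alpha>1$, the error of order $\beta$ is at most $\varepsilon$ at every iteration with
\[
n+1\ge C_\beta\max\Big\{\frac{D_\alpha(\SB|\Q)}{\varepsilon},\ \frac{\alpha(\beta-1)}{\alpha-1}\Big\}.
\]
Here $\alpha$ may be arbitrarily close to one and $\beta$ arbitrarily large. In particular, the initial error $D_\beta(\pi_T|q_T)$ may be infinite. By \eqref{eq:mono}, the same bound holds at index $i+1$ with the arguments of both divergences exchanged.

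The method also transfers the faster entropy rate to all orders. Note that $\log U_{0,l}$ is the terminal Sinkhorn potential after $l$ iterations.

\begin{proposition}\label{prop:fast}
Suppose that $\KL(\pi_T|q_T^{(n)})=O(n^{-2})$ and that $\sup_l\pi_T(e^{\delta|\log U_{0,l}|})<\infty$ for some $\delta>0$. Then $D_\beta(\pi_T|q_T^{(n)})=O(n^{-2})$ for every $\beta\in[1,\infty)$.
\end{proposition}

For example, let $\mathsf E=\mathbb R^d$ and $\Q(\mathrm dx_T|x_0)\propto e^{-|x_0-x_T|^p/\eta}\pi_T(\mathrm dx_T)$ with $p,\eta>0$. Assume that $e^{c|x|^p}$ is integrable under $\pi_0$ and $\pi_T$ for some $c>0$. Ghosal and Nutz (2025, Example 1.1 and Section 5 of the arXiv version) prove that the marginal entropies are then $O(n^{-2})$, and that the potentials are bounded in absolute value by $C(1+|x|^p)$, uniformly over the iterations. Proposition \ref{prop:fast} therefore applies with no further assumption.

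\subsection{Example: discretized Langevin dynamics}
Let $\mathsf E=\mathbb R^d$, and let $\Q$ be an Euler--Maruyama scheme with noise covariance $h\mathcal I_d$ and drifts of at most linear growth. Each transition density is bounded below by a function of the form $\exp\{-C(1+|x|^2+|y|^2)\}$. Integrating the intermediate states over the unit ball gives a bound of the same form for the density $q(x_T|x_0)$.

Suppose that $\pi_0$ and $\pi_T$ are sub-Gaussian and that $\pi_T$ has a bounded density. The measure $\HH$ defined by $\mathrm d\HH/\mathrm d\Q=\pi_T(x_T)/q(x_T|x_0)$ is feasible and has independent endpoints. Hence
\[
\HH\big((\mathrm d\HH/\mathrm d\Q)^\sigma\big)\le (C')^\sigma\,\pi_0(e^{\sigma C|x|^2})\,\pi_T(e^{\sigma C|x|^2}),
\]
which is finite for small $\sigma$. The marginal errors of all finite orders are thus $O(1/n)$. This covers the linear quadratic Gaussian experiments of Bernton et al.\ (2019), as well as multimodal targets.

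\section{Optimality}\label{sec:opt}
The exponent in \eqref{eq:main} cannot be increased for any $n$ or $\sigma$, even if one only asks that the left side be finite. The results of this section are proved in Appendix \ref{app:tree}.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge0$ and $\sigma>0$ there is a problem with $T=1$ and $\mathsf E$ countable such that
\[
D_{1+\sigma}(\SB|\Q)<\infty,\qquad D_\beta(\pi_T|q_T^{(n)})=\infty\quad\text{for all }\beta>1+\lambda_n(\sigma).
\]
\item[(b)] There is a problem with $T=1$ and $\mathsf E$ countable such that $\KL(\SB|\Q)<\infty$ and $D_\beta(\pi_T|q_T^{(n)})=\infty$ for all $n\ge0$ and all $\beta>1$.
\end{enumerate}
\end{proposition}

Part (b) shows that $D_\alpha$ cannot be replaced by $\KL$ in \eqref{eq:rate} when $\beta>1$. Part (a) shows that a burn-in is needed. Indeed, let $1<\alpha\le2$ and $u=\beta-1>6(\alpha-1)$. If finiteness of $D_\alpha(\SB|\Q)$ always implies that of $D_\beta(\pi_T|q_T^{(n)})$, then $u\le\lambda_n(\alpha-1)$. Proposition \ref{prop:size} then forces $(\alpha-1)(n+1)\ge\max\{u/6,(u/6)^3\}$, which is \eqref{eq:burn} up to a universal factor.

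The factor $C_\beta/(n+1)$ also has the right order, even when $\mathrm d\SB/\mathrm d\Q$ is bounded.

\begin{proposition}\label{prop:lower}
For every $\beta>1$ and every $n$ with $n+1\ge\beta^2$, there is a problem with $T=1$ and $\mathsf E$ finite such that
\[
D_\beta(\pi_T|q_T^{(n)})\ge10^{-4}\,\frac{\beta^2}{n+1}\,D_\infty(\SB|\Q)>0 .
\]
\end{proposition}

\section{Connections with other problems}\label{sec:connections}

\subsection{Importance sampling}
With proposal $\Q^{(n)}$ and the optimal backward kernels, the path space importance weight is $\mathrm d\PP^{(n+1)}/\mathrm d\Q^{(n)}=\rho_n(x_T)$ (Bernton et al., 2019, Section 1.3). Let $\hat Z$ be the resulting estimator of the normalizing constant $Z$ of $\pi_T$, based on $R$ independent paths. For $\alpha>1$ and $n+1\ge18\alpha/(\alpha-1)$, Proposition \ref{prop:rate} gives
\[
\operatorname{Var}(\hat Z/Z)=\frac{e^{D_2(\pi_T|q_T^{(n)})}-1}{R}\le\frac1R\Big\{\exp\Big(\frac{18\,D_\alpha(\HH|\Q)}{n+1}\Big)-1\Big\}.
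\]
For a product of $d$ problems whose divergences $D_\alpha$ are bounded, $O(d)$ iterations therefore give weights of bounded variance.

\subsection{Hypercontractivity}
A Markov semigroup that satisfies a logarithmic Sobolev inequality maps $L^p$ into $L^{q(t)}$, with $q(t)$ growing exponentially (Nelson, 1973; Gross, 1975). Vempala and Wibisono (2019) use this to raise the order of a R\'enyi divergence along Langevin dynamics. Inequality \eqref{eq:main} is a nonlinear counterpart. It needs no functional inequality, its exponent grows polynomially, and its right side involves a joint law. It also yields concentration: by Markov's inequality and Proposition \ref{prop:size}, for $\eta>0$ and $(n+1)\sigma\ge1$,
\[
\pi_T(\rho_n>e^\eta)\le\exp\Big\{\sigma D_{1+\sigma}(\HH|\Q)-\frac\eta3\big((n+1)\sigma\big)^{1/3}\Big\}.
\]
An entropy bound of order $1/n$ gives only $O(1/n)$ for this probability.

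\section{Discussion}\label{sec:discussion}
Propositions \ref{prop:main} and \ref{prop:sharp} identify the exact integrability that $n$ iterations of IPF guarantee, and the rates follow from it. These are worst-case statements: the extremal problems depend on $n$, and a fixed regular problem can converge much faster. The results concern exact IPF with two marginals. They do not account for regression error or for approximate backward kernels. We have not determined whether $\lambda_n(\sigma)/n^{1/3}$ converges, and the numerical constants in Propositions \ref{prop:size}, \ref{prop:rate} and \ref{prop:lower} have not been optimized.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32:405--431.

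Akyildiz, O. D., Del Moral, P., and M\'iguez, J. (2025). On the contraction properties of Sinkhorn semigroups. arXiv:2503.09887.

Altschuler, J., Weed, J., and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{Advances in Neural Information Processing Systems}.

Bernton, E., Heng, J., Doucet, A., and Jacob, P. E. (2019). Schr\"odinger bridge samplers. arXiv:1912.13170.

Brannan, Z. and Gerolin, A. (2027). Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.

Chakrabarty, D. and Khanna, S. (2021). Better and simpler error analysis of the Sinkhorn--Knopp algorithm for matrix scaling. \emph{Mathematical Programming}, 188:395--407.

Chiarini, A., Conforti, G., Greco, G., and Tamanini, L. (2024). A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.

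Conforti, G., Durmus, A., and Greco, G. (2023). Quantitative contraction rates for Sinkhorn's algorithm: beyond bounded costs and compact marginals. arXiv:2304.04451.

De Bortoli, V., Thornton, J., Heng, J., and Doucet, A. (2021). Diffusion Schr\"odinger bridge with applications to score-based generative modeling. \emph{Advances in Neural Information Processing Systems}.

Franklin, J. and Lorenz, J. (1989). On the scaling of multidimensional matrices. \emph{Linear Algebra and its Applications}, 114/115:717--735.

Ghosal, P. and Nutz, M. (2025). On the convergence rate of Sinkhorn's algorithm. \emph{Mathematics of Operations Research}. arXiv:2212.06000.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083.

L\'eger, F. (2021). A gradient descent perspective on Sinkhorn. \emph{Applied Mathematics and Optimization}, 84. arXiv:2002.03758.

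Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227.

R\"uschendorf, L. (1995). Convergence of the iterative proportional fitting procedure. \emph{Annals of Statistics}, 23:1160--1174.

van Erven, T. and Harremo\"es, P. (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60:3797--3820.

Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{Advances in Neural Information Processing Systems}.

Wang, G. (2026). Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.
\par}

\appendix
\section{Proofs}\label{app:proofs}
An \emph{array} is a pair of nonnegative families $(a_{k,l},b_{k,l})_{0\le k\le l}$ that vanish for $k=l$ and satisfy \eqref{eq:rec}. An array is determined by its first row $(a_{0,l})_{l\ge1}$. If that row is positive, so are all entries with $k<l$. The \emph{$\sigma$-array} is the one that also satisfies \eqref{eq:row}. We write $r=1/\sigma$.

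\subsection{The moment inequality}

\begin{lemma}\label{lem:jensen}
Let $\HH$ be feasible, $L=\mathrm d\HH/\mathrm d\Q$, and $\theta>0$. Then
\begin{align}
\pi_0\big(V_{k,l}^\theta\,\tau_{l-1}\big)&\le\pi_T\big(U_{k,l}^\theta\big),&&k<l,\label{eq:J1}\\
\pi_T\big(U_{k+1,l}^\theta/\rho_k\big)&\le\pi_0\big(V_{k,l-1}^\theta\big),&&k<l-1,\label{eq:J2}\\
\pi_T\big(U_{0,l}^\theta\big)&\le\HH\big(L^\theta\,V_{0,l-1}^\theta\big),&&l\ge1.\label{eq:J3}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi$ be one of the endpoints, and let $\mathbb A,\mathbb B$ be path measures under which $\xi$ has the same law. Let $g=g(\xi)$ and $h=h(x_{0:T})$ be positive and finite $\mathbb A$-almost everywhere, and suppose that $\mathbb B\ge(g/h)\mathbb A$ as measures. Taking the marginal of $\xi$ gives $g\,\mathbb E_{\mathbb A}[1/h\mid\xi]\le1$. Since $t\mapsto t^{-\theta}$ is convex and decreasing,
\[
g^\theta\le\mathbb E_{\mathbb A}[1/h\mid\xi]^{-\theta}\le\mathbb E_{\mathbb A}[h^\theta\mid\xi].
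\]
Thus, for every measurable $\omega=\omega(\xi)\ge0$,
\begin{equation}\label{eq:cond}
\mathbb A(\omega g^\theta)\le\mathbb A(\omega h^\theta).
\end{equation}
By \eqref{eq:ipf} and \eqref{eq:UV}, for $k<l$ we have
\[
\Q^{(l)}=\frac{U_{k,l}}{V_{k,l}}\,\Q^{(k)},\qquad
\PP^{(l)}=\frac{U_{k,l}}{V_{k,l-1}}\,\Q^{(k)}=\frac{U_{k+1,l}}{V_{k,l-1}}\,\PP^{(k+1)}.
\]
Also $\Q\ge\HH/L$. Hence \eqref{eq:cond} applies with each of the following choices:
\[
\begin{array}{c|cccccc}
&\xi&\mathbb A&\mathbb B&g&h&\omega\\\hline
\eqref{eq:J1}&x_0&\Q^{(l)}&\Q^{(k)}&V_{k,l}&U_{k,l}&\tau_{l-1}\\
\eqref{eq:J2}&x_T&\PP^{(k+1)}&\PP^{(l)}&U_{k+1,l}&V_{k,l-1}&1/\rho_k\\
\eqref{eq:J3}&x_T&\HH&\PP^{(l)}&U_{0,l}&L\,V_{0,l-1}&1
\end{array}
\]
In the first case $\omega\mathbb A=\PP^{(l)}$, whose terminal marginal is $\pi_T$. In the second $\omega\mathbb A\le\Q^{(k)}$, whose initial marginal is $\pi_0$. The third case is immediate.
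\end{proof}

\begin{lemma}\label{lem:prop}
Let $(a,b)$ be an array with positive first row, and let $B<\infty$. Suppose that $\pi_T(U_{0,l}^{1/a_{0,l}})\le B$ for $l\in[1:N]$. Then
\[
\pi_T\big(U_{k,l}^{1/a_{k,l}}\big)\le B\quad\text{and}\quad\pi_0\big(V_{k,l}^{1/b_{k,l}}\big)\le B,\qquad 0\le k<l\le N.
\]
\end{lemma}

\begin{proof}
We use induction on $l$, and for fixed $l$ on $k$. Suppose the bound holds for $U_{k,l}$, and abbreviate $a=a_{k,l}$ and $b=b_{k,l-1}$.

If $k=l-1$, then $V_{k,l}=\tau_{l-1}$ and $1/b_{k,l}=1+1/a$. The bound for $V_{k,l}$ is then \eqref{eq:J1} with $\theta=1/a$.

If $k<l-1$, the bound for $V_{k,l-1}$ is available. Using $V_{k,l}=V_{k,l-1}\tau_{l-1}$, $U_{k,l}=\rho_kU_{k+1,l}$ and \eqref{eq:rec}, we have almost everywhere
\begin{align*}
V_{k,l}^{1/b_{k,l}}&=\big(V_{k,l}^{1/a}\,\tau_{l-1}\big)^{\frac1{1+b}}\big(V_{k,l-1}^{1/b}\big)^{\frac b{1+b}},\\
U_{k+1,l}^{1/a_{k+1,l}}&=\big(U_{k+1,l}^{1/b}/\rho_k\big)^{\frac1{1+a}}\big(U_{k,l}^{1/a}\big)^{\frac a{1+a}}.
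\end{align*}
Each of the four functions in parentheses has integral at most $B$. This follows from the induction hypothesis, from \eqref{eq:J1} with $\theta=1/a$, and from \eqref{eq:J2} with $\theta=1/b$. H\"older's inequality gives the bounds for $V_{k,l}$ and $U_{k+1,l}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Take the $\sigma$-array and $B=\HH(L^\sigma)$, which we may assume finite. We show by induction on $l$ that $\pi_T(U_{0,l}^{1/a_{0,l}})\le B$. For $l=1$ this is \eqref{eq:J3} with $\theta=\sigma$.

For $l\ge2$, put $b=b_{0,l-1}$, so that $a_{0,l}=r+b$. Lemma \ref{lem:prop} with $N=l-1$ gives $\pi_0(V_{0,l-1}^{1/b})\le B$. By \eqref{eq:J3} and H\"older's inequality,
\[
\pi_T\big(U_{0,l}^{1/(r+b)}\big)\le\HH\big(L^{1/r}\big)^{\frac r{r+b}}\,\pi_0\big(V_{0,l-1}^{1/b}\big)^{\frac b{r+b}}\le B .
\]
So Lemma \ref{lem:prop} applies for every $N$. Its conclusion for $U_{n,n+1}=\rho_n$ is \eqref{eq:main}.
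\end{proof}

\subsection{The recursion for the exponents}
For $k<l$ let $\kappa_{k,l}=(1+a_{k,l})/(1+b_{k,l-1})$. The recursion \eqref{eq:rec} reads
\begin{equation}\label{eq:kappa}
a_{k+1,l}=\kappa_{k,l}\,b_{k,l-1},\qquad a_{k,l}=\kappa_{k,l}\,b_{k,l},
\end{equation}
and it implies
\begin{equation}\label{eq:incr}
a_{k,l}-a_{k+1,l}=\kappa_{k,l}-1,\qquad b_{k,l}-b_{k,l-1}=1-1/\kappa_{k,l}.
\end{equation}
For integers $M,N\ge1$, let $\Delta_{M,N}=\{(k,l):0\le k\le l\le N,\ l-k\le M\}$. At a point of this set with $k<l$, the recursion involves only entries indexed by the set. We may therefore speak of arrays on $\Delta_{M,N}$.

\begin{lemma}\label{lem:comp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(a,b)$ and $(a',b')$ be arrays on $\Delta_{M,N}$. If $a\le a'$ wherever $k=0$ or $l-k=M$, then $a\le a'$ and $b\le b'$ on $\Delta_{M,N}$.
\item[(b)] For real $A\ge M$ and $t\ge0$, the following defines an array on $\Delta_{M,N}$, where $m=l-k\ge1$:
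\[
\bar a_{k,l}=\frac{m(A-m)}{2l+t},\qquad\bar b_{k,l}=\frac{m(A-m)}{2k+t+A+1}.
\]
\item[(c)] If $M\le N$ and an array satisfies $a\le B$ on $\Delta_{M,N}$, then $a_{N-1,N}\le B/M+(M-1)/(2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both right sides of \eqref{eq:rec} are nondecreasing in $a_{k,l}$ and in $b_{k,l-1}$. Use induction on $l$, and for fixed $l$ on $k$, starting from $k=\max(0,l-M)$.

(b) Let $P(m)=m(A-m)$. Then $P(m)-P(m-1)=A-2m+1$, so
\[
2l+t+P(m)=2k+t+A+1+P(m-1).
\]
It follows that $(1+\bar a_{k,l})/(1+\bar b_{k,l-1})=(2k+t+A+1)/(2l+t)$, and both relations \eqref{eq:kappa} hold.

(c) Take $t=0$ and $A=M+2NB/M$ in (b). If $l-k=M$, then $\bar a_{k,l}=NB/l\ge B$. If $1\le l\le M$, then $\bar a_{0,l}=(A-l)/2\ge NB/M\ge B$. By (a), $a_{N-1,N}\le(A-1)/(2N)$.
\end{proof}

\begin{lemma}\label{lem:shape}
The $\sigma$-array has the following properties.
\begin{enumerate}
\item[(a)] The first row increases from $a_{0,1}=r$, and $rl/(1+\sqrt{rl})\le a_{0,l}\le\sqrt{r^2+2rl}$.
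\item[(b)] $a_{k+1,l+1}\le a_{k,l}$.
\item[(c)] $\kappa_{k,l}$ is greater than one, nondecreasing in $k$, and nonincreasing in $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:row} and \eqref{eq:incr}, $a_{0,l+1}=a_{0,l}+r/(1+a_{0,l})$. The increment is positive, and less than one because $a_{0,l}\ge r$. Hence $a_{0,l}^2$ grows by at most $2r$ at each step, and $(1+a_{0,l})^2$ by at least $2r$. This gives the upper bound in (a), and also $a_{0,l}\ge\sqrt{1+2rl}-1\ge rl/(1+\sqrt{rl})$.

Next, $\kappa_{0,l}=1+r/(1+b_{0,l-1})$ exceeds one and decreases in $l$. For $k<l$, \eqref{eq:kappa} gives
\begin{equation}\label{eq:shift}
\frac{a_{k+1,l+1}}{a_{k,l}}=\frac{\kappa_{k,l+1}}{\kappa_{k,l}},\qquad
\frac{b_{k+1,l+1}}{b_{k,l}}=\frac{\kappa_{k,l+1}}{\kappa_{k+1,l+1}}.
\end{equation}
The shifted pair $(a_{k+1,l+1},b_{k+1,l+1})$ is an array. By the first identity with $k=0$, its first row is at most that of $(a,b)$. Lemma \ref{lem:comp}(a), with $M=N$ arbitrary, shows that both ratios in \eqref{eq:shift} are at most one. This proves (b) and the monotonicity in (c). Finally, $\kappa_{k,l}\ge\kappa_{0,l}>1$.
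\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
\emph{Lower bounds.} Lemma \ref{lem:shape}(b) gives $\lambda_n(\sigma)\ge\sigma$. Let $z=1/(N\sigma)$, $x\in(0,1]$ and $M=\lceil xN\rceil$. By Lemma \ref{lem:shape}, $a\le a_{0,M}\le\sqrt{r^2+2rM}$ on $\Delta_{M,N}$. Lemma \ref{lem:comp}(c) then gives
\begin{equation}\label{eq:x}
\frac1{\lambda_n(\sigma)}\le\sqrt{\frac{z^2}{x^2}+\frac{2z}x}+\frac x2 .
\end{equation}
For $x=\min(1,z^{1/3})$, the right side is at most $(\sqrt3+\frac12)\max(z,z^{1/3})$. Hence $\lambda_n(\sigma)\ge\Theta/3$.

For the last assertion, put $u=\beta-1$ and $x=1/\beta$, so that $z/x=1/(u(1+8u))$. Multiplying \eqref{eq:x} by $u$ and using $(1+8u)^{-2}\le(1+8u)^{-1}$, we get
\[
\frac u{\lambda_n(\sigma)}\le\sqrt{\frac{1+2u}{1+8u}}+\frac u{2(1+u)}\le\frac{2+u}{2(1+u)}+\frac u{2(1+u)}=1 .
\]
The second inequality holds because $(1+8u)(2+u)^2-4(1+2u)(1+u)^2=20u+13u^2\ge0$.

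\emph{Upper bound.} Suppose first that $N\sigma\le1$. Use Lemma \ref{lem:comp}(b) with $M=N$, $A=2r+1$ and $t=0$. Then $\bar a_{0,l}\le r\le a_{0,l}$ for $l\in[1:N]$. By comparison, $a_{N-1,N}\ge r/N$, that is, $\lambda_n(\sigma)\le N\sigma\le\Theta$.

Suppose now that $N\sigma>1$. Let $v=N^{2/3}\sigma^{-1/3}$, $A=M=\lceil v\rceil+1$ and $t=2N+\sigma M$. We claim that
\[
\sqrt{\sigma l}\,(M-l)\le2N+\sigma l,\qquad l\in[1:M].
\]
If $v\ge1$, then $M\le3v$ and $\sqrt l\,(M-l)\le2(M/3)^{3/2}\le2N/\sqrt\sigma$. If $v<1$, then $M=2$ and $\sigma>1$, and the claim follows from $\sqrt\sigma\le\sigma$.

The claim says that $(\sigma+\sqrt{\sigma l})(M-l)\le t$. With Lemma \ref{lem:shape}(a), it gives $\bar a_{0,l}\le l/(\sigma+\sqrt{\sigma l})\le a_{0,l}$. Moreover $\bar a_{k,l}=0$ when $l-k=M$. By Lemma \ref{lem:comp}(a),
\[
\lambda_n(\sigma)\le\frac1{\bar a_{N-1,N}}=\frac{4N+\sigma M}{M-1}\le4(N\sigma)^{1/3}+2\sigma\le6\,\Theta .\qedhere
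\]
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
One of the two terms in \eqref{eq:rate} vanishes. We must bound $D_\beta(\pi_T|q_T^{(n)})$ and $D_\beta(\pi_0|p_0^{(n+1)})$, and we may assume $D_\alpha(\HH|\Q)<\infty$.

For $\beta=1$ we recall the known argument. Applying the chain rule at each step gives
\[
\sum_{j=0}^n\big\{\KL(\pi_T|q_T^{(j)})+\KL(\pi_0|p_0^{(j+1)})\big\}=\KL(\HH|\Q)-\KL(\HH|\Q^{(n+1)})\le D_\alpha(\HH|\Q),
\]
and both sequences of summands are nonincreasing by \eqref{eq:mono}.

Let $\beta>1$ and $\sigma=(\beta-1)C_\beta/(n+1)$. Condition \eqref{eq:burn} gives $\alpha>1$ and $\sigma\le1-1/\alpha\le\alpha-1$. By Propositions \ref{prop:main} and \ref{prop:size},
\[
D_\beta(\pi_T|q_T^{(n)})\le D_{1+\lambda_n(\sigma)}(\pi_T|q_T^{(n)})\le\frac\sigma{\beta-1}D_{1+\sigma}(\HH|\Q)=\frac{C_\beta}{n+1}D_{1+\sigma}(\HH|\Q).
\]
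This proves the first bound. Now exchange the roles of the endpoints and use $\PP^{(1)}$ as the reference. The same inequality gives
\[
D_\beta(\pi_0|p_0^{(n+1)})\le\frac{C_\beta}{n+1}D_{1+\sigma}(\HH|\PP^{(1)})\le\frac{C_\beta}{n+1}D_{2-1/\alpha}(\HH|\PP^{(1)}).
\]
We have $\mathrm d\HH/\mathrm d\PP^{(1)}=L/\rho_0$ with $L=\mathrm d\HH/\mathrm d\Q$, and $\pi_T(1/\rho_0)\le1$. H\"older's inequality yields
\[
\HH\big((L/\rho_0)^{1-1/\alpha}\big)\le\HH(L^{\alpha-1})^{1/\alpha}\,\pi_T(1/\rho_0)^{1-1/\alpha}\le\HH(L^{\alpha-1})^{1/\alpha}.
\]
This says that $D_{2-1/\alpha}(\HH|\PP^{(1)})\le D_\alpha(\HH|\Q)$, which proves the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fast}]
Let $W=\log U_{n,n+l}=\log U_{0,n+l}-\log U_{0,n}$. By the Cauchy--Schwarz inequality, $\pi_T(e^{\delta|W|/2})$ is bounded uniformly in $n$ and $l$. Also, uniformly in $l$,
\[
\pi_T(W)=\sum_{j=n}^{n+l-1}\KL(\pi_T|q_T^{(j)})=O(1/n).
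\]
Put $N=n+1$ and $\sigma=2\beta^2/N$, with $n$ so large that $\sigma\le\delta/4$. Since $e^{\sigma W}\le1+\sigma W+\sigma^2W^2e^{\sigma|W|}$,
\[
B_n:=\sup_{l\ge1}\pi_T\big(U_{n,n+l}^\sigma\big)\le1+O(n^{-2}).
\]
Consider the array whose first row is constant and equal to $1/\sigma$. By induction in \eqref{eq:rec}, all its entries are at most $1/\sigma$. Lemma \ref{lem:comp}(c) with $M=\lceil N/\beta\rceil$ gives
\[
a_{n,N}\le\frac\beta{\sigma N}+\frac1{2\beta}=\frac1\beta .
\]
Apply Lemma \ref{lem:prop} to this array and to IPF with reference $\Q^{(n)}$. It gives $\pi_T(\rho_{2n}^\lambda)\le B_n$ for $\lambda=1/a_{n,N}\ge\beta$. Hence $D_\beta(\pi_T|q_T^{(2n)})\le\lambda^{-1}\log B_n=O(n^{-2})$. Odd indices follow from \eqref{eq:mono}.
\end{proof}

\section{The extremal problems}\label{app:tree}

\begin{lemma}\label{lem:tree}
Fix $n\ge0$ and $\sigma>0$. There are a finite set $\mathsf E$ and problems with $T=1$, indexed by $K\ge1$, each with reference $\Q_K$ and a single feasible measure $\SB_K$, such that as $K\to\infty$,
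\[
D_{1+\sigma}(\SB_K|\Q_K)=O(1),\qquad D_\infty(\SB_K|\Q_K)=K/\sigma+O(1),
\]
and, for every fixed $\lambda>0$,
\[
\log\pi_T(\rho_n^\lambda)\ge K\Big(\frac\lambda{\lambda_n(\sigma)}-1\Big)-O(1).
\]
\end{lemma}

\begin{proof}
We use the $\sigma$-array and set $N=n+1$. All masses will be exponential in $K$, so that, as in Laplace's method, sums are governed by their largest terms.

\medskip\noindent\emph{Step 1: the tree.} We build a bipartite tree with \emph{terminal} vertices $x$ and \emph{initial} vertices $y$. Each vertex has a level $I\ge0$. The root $x_\star$ is terminal, with type $N$ and level $1$. The rules are as follows.
\begin{enumerate}
\item A terminal vertex $x$ of type $l\ge1$ has, for each $k\in[0:l-1]$, a child of type $(k,l)$ and level $\kappa_{k,l}I(x)$. These edges are called \emph{links}. It has one more child, of type $(0,l-1)$ and level $I(x)$. This edge is the \emph{brake} of $x$.
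\item An initial vertex $y$ of type $(k,h)$ is joined by a link to one terminal vertex of each type $l\in[k+1:h]$, of level $I(y)/\kappa_{k,l}$. If $y$ is joined to its parent by a link, the parent is the vertex with $l=h$. All the others are new children of $y$.
\item Each initial vertex $y$ with a type has one more child $x^\circ$, which has a single child $y^\circ$. Both have level $0$ and no type. The edges $(x^\circ,y)$ and $(x^\circ,y^\circ)$ are called \emph{anchors}.
\end{enumerate}
The types of terminal vertices decrease strictly away from the root, so the tree is finite. Let $\mathsf E$ be its vertex set.

By Lemma \ref{lem:shape}(c), $I(y)\ge I(x)$ on every edge $(x,y)$. The level of a grandchild of a terminal vertex $x$ of type $l$ is $I(x)$ multiplied by $\kappa_{k,l}/\kappa_{k,l'}$, by $1/\kappa_{0,l'}$, or by $0$, where $l'<l$. These factors are at most one. So every terminal vertex has level at most $1$.

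\medskip\noindent\emph{Step 2: potentials and costs.} For integers $j\ge0$, $x$ of type $l$, and $y$ of type $(k,h)$, put
\[
f_j(x)=I(x)\,(a_{0,l}-a_{j\wedge l,\,l}),\qquad g_j(y)=I(y)\,b_{k,\,(j\vee k)\wedge h}.
\]
Set $f_j=g_j=0$ at vertices without a type. Then $f_0=g_0=0$. By \eqref{eq:incr} and Lemma \ref{lem:shape}(c), both sequences are nondecreasing in $j$, and:
\begin{itemize}
\item $f_j(x)$ is convex on $[0:l]$ and constant for $j\ge l$;
\item $g_j(y)$ is zero for $j\le k$, concave on $[k:h]$, and constant for $j\ge h$.
\end{itemize}
Define a cost on the edges by
\[
c(x,y)=\begin{cases}I(y)+f_k(x)&\text{on a link, where $y$ has type $(k,h)$},\\
(1+r)I(x)&\text{on a brake},\\
I(y)&\text{on an anchor}.\end{cases}
\]
On each edge, consider the slacks
\[
G_j=c(x,y)-f_j(x)+g_j(y)-I(y),\qquad F_j=c(x,y)-f_{j+1}(x)+g_j(y)-I(x).
\]
We claim that for all $j\ge0$, with minima taken over neighbors,
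\begin{equation}\label{eq:slack}
\min_xG_j(x,y)=0\ \text{ for every }y,\qquad\min_yF_j(x,y)=0\ \text{ for every }x .
\end{equation}

\emph{Links.} Let $x$ have type $l$ and $y$ type $(k,h)$, so that $k<l\le h$ and $I(y)=\kappa_{k,l}I(x)$. By \eqref{eq:incr}, $f_{k+1}(x)-f_k(x)=I(y)-I(x)$. Hence
\[
G_j=g_j(y)-\{f_j(x)-f_k(x)\},\qquad F_j=g_j(y)-\{f_{j+1}(x)-f_{k+1}(x)\}.
\]
Clearly $G_k=F_k=0$. By \eqref{eq:kappa},
\[
G_l=I(y)b_{k,l}-I(x)a_{k,l}=0,\qquad F_{l-1}=I(y)b_{k,l-1}-I(x)a_{k+1,l}=0 .
\]
The sequence $G_j$ is nonincreasing up to $k$, concave on $[k:l]$, and nondecreasing from $l$ on. It is therefore nonnegative. The same holds for $F_j$, with $l-1$ in place of $l$. If $l=h$, then moreover $G_j=0$ for all $j\ge h$.

\emph{Brakes.} Let $x$ have type $l$. Here $F_j=rI(x)-f_{j+1}(x)+g_j(y)$. This is concave on $[0:l-1]$, and it vanishes for $j\ge l-1$ by \eqref{eq:row}. Also $F_0=I(x)(r+1-\kappa_{0,l})\ge0$, because $\kappa_{0,l}=1+r/(1+b_{0,l-1})$. Thus $F_j\ge0$. Since $I(y)=I(x)$ and $f_j\le f_{j+1}$, we have $G_j\ge F_j\ge0$.

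\emph{Anchors.} On $(x^\circ,y)$ we have $G_j=g_j(y)\ge0$ and $F_j=I(y)+g_j(y)\ge0$. On $(x^\circ,y^\circ)$ both slacks vanish.

All slacks are thus nonnegative, and it remains to find a zero at each vertex with a type. At $x$ of type $l$, $F_j$ vanishes on the link to its child of type $(j,l)$ if $j<l$, and on its brake otherwise. At $y$ of type $(k,h)$, $G_j$ vanishes on its anchor if $j\le k$ or $k=h$, and otherwise on its link to the vertex of type $j\wedge h$. This proves \eqref{eq:slack}.

\medskip\noindent\emph{Step 3: the measures.} Let $w=I(x)$ on brakes and $w=c$ on all other edges. Identify an edge $(x,y)$ with the path $(x_0,x_T)=(y,x)$. Let $\SB_K$ be the probability measure on edges proportional to $e^{-Kw}$, let $\pi_0$ and $\pi_T$ be its marginals, and set
\[
\Q_K(y,x)=\pi_0(y)\,\frac{e^{-Kc(x,y)}}{\sum_{x'}e^{-Kc(x',y)}}
\]
on edges, the sum being over the neighbors of $y$. A measure on the edges of a finite tree is determined by its marginals, as one sees by removing leaves one at a time. So $\SB_K$ is the only feasible measure.

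Write $\asymp$ for equality up to positive factors bounded above and below uniformly in $K$. On every edge $w\ge I(y)\ge I(x)$. Each vertex lies on a brake or an anchor where $w$ equals its level, and $\min w=0$. Together with \eqref{eq:slack} for $G_0$, this gives
\[
\SB_K\asymp e^{-Kw},\qquad\pi_T(x)\asymp e^{-KI(x)},\qquad\pi_0(y)\asymp e^{-KI(y)},\qquad\Q_K\asymp e^{-Kc}.
\]
Now $c-w$ equals $rI(x)$ on brakes and zero elsewhere. Its maximum is $r$, attained at the root, so $D_\infty(\SB_K|\Q_K)=Kr+O(1)$. Moreover $\sigma(c-w)-w\le0$ on every edge, so $D_{1+\sigma}(\SB_K|\Q_K)=O(1)$.

\medskip\noindent\emph{Step 4: the iterates.} We show by induction that $\Q^{(j)}\asymp e^{-K(c-f_j+g_j)}$ for each fixed $j$. The case $j=0$ was just proved. Given the statement for $j$, \eqref{eq:slack} for $F_j$ yields
\[
q_T^{(j)}\asymp e^{-K(I+f_{j+1}-f_j)},\qquad\rho_j\asymp e^{K(f_{j+1}-f_j)},\qquad\PP^{(j+1)}\asymp e^{-K(c-f_{j+1}+g_j)}.
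\]
Then \eqref{eq:slack} for $G_{j+1}$ yields $\tau_j\asymp e^{K(g_{j+1}-g_j)}$, which gives the statement for $j+1$.

At the root, $f_{n+1}(x_\star)-f_n(x_\star)=a_{n,n+1}=1/\lambda_n(\sigma)$ and $I(x_\star)=1$. Therefore
\[
\pi_T(\rho_n^\lambda)\ge\pi_T(x_\star)\,\rho_n(x_\star)^\lambda\asymp e^{K(\lambda/\lambda_n(\sigma)-1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Given countably many problems on disjoint state spaces, we can mix their references and their marginals with the same positive weights. IPF then acts on each component separately, with the same ratios $\rho_n$ and $\tau_n$. If each component has a single feasible measure, the mixture of these is the only feasible measure.

(a) Mix the problems of Lemma \ref{lem:tree} for $K=1,2,\dots$, with weights proportional to $K^{-2}$. Then $\SB((\mathrm d\SB/\mathrm d\Q)^\sigma)$ is an average of bounded terms. For $\lambda>\lambda_n(\sigma)$, the terms of the series for $\pi_T(\rho_n^\lambda)$ grow exponentially in $K$.

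(b) For $m\ge1$, take the problem from (a) with $n=m$ and $\sigma=m^{-2}$. Its bridge has finite entropy. Mix these problems with positive weights that decrease fast enough for $\KL(\SB|\Q)$ to be finite. By Proposition \ref{prop:size}, $\lambda_m(m^{-2})\to0$. Given $n$ and $\beta>1$, choose $m\ge n$ with $\lambda_m(m^{-2})<\beta-1$. Then $D_\beta(\pi_T|q_T^{(m)})=\infty$, and \eqref{eq:mono} gives $D_\beta(\pi_T|q_T^{(n)})=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $u=\beta-1$, $N=n+1$, $c_0=10^{-4}$ and $\sigma=c_0u\beta^2/N$. Since $N\ge\beta^2$, we have $\sigma\le c_0u$. If $\beta\le2$, then $N\sigma\le4c_0u$. If $\beta\ge2$, then $\beta\le2u$ and $(N\sigma)^{1/3}\le(4c_0)^{1/3}u$. As $(4c_0)^{1/3}<1/12$, Proposition \ref{prop:size} gives $\lambda_n(\sigma)<u/2$ in both cases. The problems of Lemma \ref{lem:tree}, with $\lambda=u$, therefore satisfy
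\[
\liminf_{K\to\infty}\frac{D_\beta(\pi_T|q_T^{(n)})}{D_\infty(\SB_K|\Q_K)}\ge\sigma\Big(\frac1{\lambda_n(\sigma)}-\frac1u\Big)>\frac\sigma u=\frac{c_0\beta^2}{n+1}.
\]
Any sufficiently large $K$ gives the result.
\end{proof}

\end{document}
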